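\documentclass[oneside,reqno]{amsart}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{claim}[thm]{Claim}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Copies of the quadratic in Dykstra splitting]{How many copies of the quadratic does periodic parallel Dykstra splitting need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang parallelizes Dykstra splitting for $r$ convex functions by dividing the quadratic term into $M$ equal copies. We consider all connected periodic schedules whose subproblems involve at most one of the functions. Some such schedule has a dimension-free $O(1/n)$ dual gap, in terms of the initial distance to a dual solution, if and only if $M\ge r/2$. For $M<r/2$, every such schedule is slower by a power of $n$ in the worst case. The same threshold decides whether some such schedule converges for maximal monotone operators.
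\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $h_1,\dots,h_r$ be proper closed convex functions on a Euclidean space $X$, let $x_0\in X$, and let $M$ be a positive integer. We study the problem
\begin{equation}\label{eq:P}
(P)\qquad \min_{x\in X}\ \sum_{i=1}^r h_i(x)+\frac M2\|x-x_0\|^2 .
\end{equation}
Regarding the quadratic as $M$ copies of $\frac12\|x-x_0\|^2$ leads to the dual
\begin{equation}\label{eq:D}
(D)\qquad \min_{z,u}\ \sum_{i=1}^r h_i^*(z_i)+\frac12\sum_{j=1}^M\|u_j\|^2
\quad\text{s.t.}\quad \sum_{i=1}^r z_i+\sum_{j=1}^M u_j=Mx_0 .
\end{equation}
Each $u_j$ is an estimate of the minimizer $x^*$ of $(P)$. The factor $M$ in $(P)$ is only a normalization, since the $h_i$ can be rescaled.

For $M=1$, cyclic block minimization of $(D)$ is Dykstra's algorithm \cite{Dyk83,BD86}, as observed in \cite{Han88,GM89}. For $M=r$, each function can be given its own copy, and averaging the copies after each round gives the product space method \cite{Pie84,GM89,IDP91}. Pang \cite{Pan17b} introduced a framework with any number of copies and a wide choice of schedules, and proved convergence under a growth condition on the dual iterates. That result gives no rate and does not distinguish between values of $M$. Yet copies have a price: for a fixed problem, the dual step taken with one copy is proportional to $1/M$.

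Two special cases have stronger guarantees when a dual solution exists. The product space method and Dykstra's algorithm with $r=2$ can both be read as forward-backward methods. So their dual gap after $n$ cycles is $O(R^2/n)$, where $R$ is the initial distance to a dual solution; see \cite{CP15}. They also converge when the subdifferentials are replaced by maximal monotone operators \cite{BC08,Com09}.

For cyclic methods with more blocks, the standard $O(1/n)$ bounds use the radius of a level set or a bound on all iterates \cite{BT13,HWRL17,Pan17a}. The level sets of $(D)$ may be unbounded, so this is a real restriction. The closest lower bounds that we know concern particular orders and the dependence on the number of blocks. Sun and Ye \cite{SY21} treat the cyclic order on quadratics, and Xiao, Xiao and Sun \cite{XXS19} treat symmetrized orders. Kamri et al.\ \cite{KGHN25} show that cyclic coordinate descent loses a factor equal to the number of blocks against gradient descent, which is a bound of order $1/n$. Park \cite{Par26} identifies the sharp one-sweep contraction factor of Dykstra's algorithm. These results do not address the number of copies.

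Our question resembles that of minimal lifting \cite{Ryu20,MT23}, where one bounds the memory of a splitting method that uses each resolvent once per iteration. Here all $r$ dual variables are always stored, and a function may be used many times in a cycle, so a different obstruction is needed.

\subsection{Contributions of this paper}

We determine the values of $M$ for which Pang's convergence theorem can be strengthened to either of the two guarantees above. Throughout, the copies have equal weights, the schedule is periodic and connected, and each subproblem involves at most one $h_i$.

If $2M<r$, then for \emph{every} such schedule there is an $\alpha>0$ for which the worst-case dual gap after $N$ cycles is at least of order $R^2N^{2\alpha-1}$. The primal error is at least of order $RN^{\alpha-1/2}$, and the dual iterates move a distance of order at least $RN^\alpha$ (Theorem \ref{thm:slow}). The instances depend on $N$ and have dimension $O(N)$. Every such schedule also diverges geometrically for some maximal monotone operators in finite dimensions (Theorem \ref{thm:mono}).

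If $2M\ge r$, a simple schedule has both guarantees (Proposition \ref{prop:upper}). This direction is a short variant of the two-block analysis in \cite{CP15}. So the threshold is exactly $\lceil r/2\rceil$ copies, and the difference between two and three functions in Dykstra's algorithm is the case $M=1$.

The number $r/2$ comes from an inequality for the mass that a schedule carries between the functions (Proposition \ref{prop:count}). It was suggested by the theorem of Bj\"orner, Lov\'asz and Shor \cite{BLS91} that an infinite chip-firing game needs at least as many chips as the graph has edges. To build the examples, we prescribe the iterates and then interpolate the functions, as in \cite{THG17}. Our use of slow oscillations was guided by the frequency-domain view of monotone feedback in \cite{ZF68}.

\section{Algorithm description}

A \emph{step} is a pair $(J,I)$, where $J\subset\{1,\dots,M\}$ is a nonempty set of copies and $I\subset\{1,\dots,r\}$ has at most one element. A \emph{schedule} is a finite list of steps, and a \emph{cycle} is one pass through the list.

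\begin{alg}\label{alg:main}(Periodic parallel Dykstra splitting)
Start from $(z^0,u^0)$ satisfying the constraint in \eqref{eq:D}. In each cycle, carry out the steps $(J,I)$ in order as follows.
\begin{enumerate}
\item If $I=\emptyset$, replace each $u_j$, $j\in J$, by the mean of these copies.
\item If $I=\{i\}$, find the unique pair $(y,w)$ such that
\begin{gather}
w+|J|\,y=z_i+\sum_{j\in J}u_j,\label{eq:balance}\\
w\in\partial h_i(y).\label{eq:sub}
\end{gather}
Set $z_i=w$, and set $u_j=y$ for all $j\in J$.
\end{enumerate}
The state after $n$ cycles is denoted by $(z^n,u^n)$.
\end{alg}

A step of the second kind is a \emph{visit} of $i$, and $y$ is its \emph{output}. Each step minimizes $(D)$ exactly over the variables it involves. Steps on disjoint variables commute, so parallel steps can be listed in any order. The \emph{standard start} is $z^0=0$ and $u_j^0=x_0$ for all $j$.

In the notation of \cite{Pan17b}, we have $M=m+1$, $u_j=x_0+z_{r+j}$ for $j\le m$, and $u_M=x_0-\sum_{i=1}^{r+m}z_i$. Equal weights are Assumption 4.1 there. When they involve at most one of $h_1,\dots,h_r$, the outer subproblems of \cite{Pan17b} are the steps with $M\in J$, and the inner ones are the visits with $J=\{j\}$ and $j\le m$. Assumption 4.2 there implies the following.

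\begin{assumption}\label{ass:conn}(Connectedness)
The $r$ functions and $M$ copies cannot be divided into two nonempty classes so that every step stays within one class.
\end{assumption}

We call $z^*\in X^r$ a \emph{multiplier} if $z_i^*\in\partial h_i(x^*)$ for all $i$ and $\sum_i z_i^*=M(x_0-x^*)$. Then $(z^*,x^*,\dots,x^*)$ solves $(D)$, and the objective of $(D)$ exceeds its minimum by
\begin{equation}\label{eq:gap}
\gap(z,u)=\sum_{i}\big[h_i^*(z_i)-h_i^*(z_i^*)-\langle x^*,z_i-z_i^*\rangle\big]+\frac12\sum_j\|u_j-x^*\|^2 .
\end{equation}
Every bracket is nonnegative.

Algorithm \ref{alg:main} and the definition of a multiplier still make sense when each $\partial h_i$ is replaced by a maximal monotone operator $\mathcal A_i$. The point $x^*$ then solves $M(x_0-x^*)\in\sum_i\mathcal A_i(x^*)$.

\section{Half as many copies as functions suffice}

Suppose $2M\ge r$. Add zero functions, with zero dual variables, until $r=2M$. Visiting one of them with a single copy changes nothing.

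\begin{alg}\label{alg:two}(Two-group schedule)
A cycle consists of the following.
\begin{enumerate}
\item Average all copies. Then, for all $j\le M$, visit function $j$ with copy $j$.
\item Average all copies. Then, for all $j\le M$, visit function $M+j$ with copy $j$.
\end{enumerate}
\end{alg}

This schedule satisfies Assumption 4.2 of \cite{Pan17b}.

\begin{prop}\label{prop:upper}(Guarantees for $2M\ge r$)
Let $z^*$ be a multiplier and let $R=\|z^0-z^*\|$. For $n\ge1$, Algorithm \ref{alg:two} satisfies
\[
\gap(z^n,u^n)\le\frac{R^2}{2n},\qquad \sum_j\|u_j^n-x^*\|^2\le\frac{R^2}{n},\qquad \|z^n-z^*\|^2\le2R^2 .
\]
For maximal monotone operators that have a multiplier, the last bound holds and all copies converge to $x^*$.
\end{prop}

\begin{proof}
Measure $z$ from $z^*$, and measure copies and outputs from $x^*$. For a group $I$ of $M$ functions, let $\bar z_I$ be the mean of its dual variables and let $v_I=\sum_{i\in I}\|z_i-\bar z_I\|^2$. Let $I$ be the group about to be visited and $I'$ the other group, and put
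\[
\mathcal E=v_I+v_{I'}+M\|\bar z_{I'}\|^2.
\]
Initially $\mathcal E\le R^2$.

After averaging, all copies equal $-\bar z_I-\bar z_{I'}$. So the visits give $w_i+y_i=(z_i-\bar z_I)-\bar z_{I'}$ for $i\in I$, and
\[
v_I+M\|\bar z_{I'}\|^2=\sum_{i\in I}\|w_i\|^2+\sum_{i\in I}\big(2\langle y_i,w_i\rangle+\|y_i\|^2\big).
\]
The first sum on the right is the new value of $v_I+M\|\bar z_I\|^2$. The groups now exchange roles, so $\mathcal E$ has decreased by the second sum. Monotonicity gives $\langle y_i,w_i\rangle\ge0$. Hence the outputs are square summable. Also, $\|z\|^2$ is at most the sum of two consecutive values of $\mathcal E$. This proves the claims for operators.

For functions, the $i$th bracket in \eqref{eq:gap} is at most $\langle y_i,w_i\rangle$ at the latest visit of $i$. Thus $2\gap(z^n,u^n)$ is at most the decrease of $\mathcal E$ in cycle $n$. Since the gap is nonincreasing, summation gives the first bound, and \eqref{eq:gap} gives the second.
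\end{proof}

\section{The mass carried by a schedule}

From now on, we fix a schedule satisfying Assumption \ref{ass:conn}, with $r\ge2$, and repeat it over all integer cycles. The letters $t,v$ denote visits. Visit $t$ uses the function $i(t)$ and the copies $J_t$, and produces the pair $(y_t,w_t)$. The previous visit of $i(t)$ is $t^-$.

A \emph{formal run} is obtained by prescribing the outputs freely and computing $w_t$ from \eqref{eq:balance}. Formal runs can be added, scaled, and stacked in orthogonal coordinates. A formal run is a run of Algorithm \ref{alg:main} exactly when \eqref{eq:sub} holds at every visit.

Let each visit absorb all the mass on its copies and then emit one unit of its own mass onto each of them. Let an averaging step spread the mass on each copy in $J$ evenly over $J$. The value of a copy is then the mass-weighted average of earlier outputs. Write $P(t,v)$ for the mass emitted by $v$ and absorbed by $t$. Let $E_i$ be the set of visits of $i$ in one cycle, and put
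\[
a_t^k=\sum_{v:\,i(v)=k}P(t,v),\qquad b_t^k=\sum_{v:\,i(v)=k}P(v,t),\qquad
W_{ik}=\sum_{t\in E_i}a_t^k=\sum_{t\in E_k}b_t^i .
\]
Let $a_t$ and $b_t$ be the sums of $a_t^k$ and $b_t^k$ over $k\ne i(t)$.

\begin{claim}\label{cl:mass}
There is a $\varrho<1$ such that only $O(\varrho^n)$ of the mass present at any time survives $n$ cycles. Every copy carries total mass one, and $\sum_vP(t,v)=\sum_vP(v,t)=|J_t|$. The graph that joins $i\neq k$ when $W_{ik}+W_{ki}>0$ is connected.
\end{claim}

\begin{proof}
Until some of a given unit of mass is absorbed, the set of copies it occupies can only grow. By Assumption \ref{ass:conn}, each cycle either enlarges this set or absorbs some of the mass. There are finitely many starting positions modulo the period, so the decay is geometric. Placing unit mass on each copy in the remote past now gives the second assertion.

Suppose a nonempty proper set $I$ of functions exchanges no mass with its complement. Let $p_j$ be the mass on copy $j$ that came from $I$. The vector $p$ is periodic in time. A visit of $i$ finds $p_j=1$ on its copies if $i\in I$, and $p_j=0$ otherwise, so it leaves $p$ unchanged. An averaging step that changes $p$ strictly decreases $\sum_jp_j^2$, which periodicity forbids. Hence $I\cup\{\text{copies with }p_j=1\}$ and its complement violate Assumption \ref{ass:conn}.
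\end{proof}

It follows that $d_i:=\sum_{k\ne i}W_{ik}=\sum_{k\ne i}W_{ki}$ is positive. We give each function a \emph{clock}. It reads zero at the last visit of that function in cycle $0$, and
\[
\tau_t-\tau_{t^-}=a_t/d_{i(t)} .
\]
Thus $\tau_t\in[n-1,n]$ in cycle $n$, and the reading at a visit increases by one from each cycle to the next.

A \emph{pattern} is a periodic family $Y=(Y_t)$ of complex numbers or vectors. The pattern $\one_k$ is $1$ on the visits of $k$ and $0$ elsewhere. Define
\[
(\Delta Y)_t=\sum_vP(t,v)(Y_v-Y_t),\qquad (LY)_i=-\sum_{t\in E_i}(\Delta Y)_t .
\]
Claim \ref{cl:mass} gives $\sum_i(LY)_i=0$. If $\psi$ is supported on the visits of $i$, then
\begin{equation}\label{eq:Lsupp}
(L\psi)_i=\sum_{t\in E_i}b_t\psi_t,\qquad (L\psi)_k=-\sum_{t\in E_i}b_t^k\psi_t\quad(k\ne i).
\end{equation}
In particular, $(L\one_i)_i=d_i$ and $(L\one_i)_k=-W_{ki}$.

\begin{prop}\label{prop:power}(Response to powers)
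There is a linear map $Z$ on patterns, with real coefficients, that satisfies
\begin{equation}\label{eq:Z}
(ZY)_t-(ZY)_{t^-}=(\Delta Y)_t+(LY)_{i(t)}(\tau_t-\tau_{t^-})
\end{equation}
and has the following property. For each pattern $Y$ and each $s\ne0$ with $\Re s<1$, there is a formal run with $x_0=0$, beginning with cycle $2$ and with zero copies, such that
\begin{equation}\label{eq:power}
y_t=Y_t\tau_t^{s-1},\qquad
w_t=-(LY)_{i(t)}\frac{\tau_t^s}{s}+(ZY)_t\tau_t^{s-1}+O(\tau_t^{\Re s-2}).
\end{equation}
Its starting state is continuous in $s$, and the error bound is locally uniform in $s$.
\end{prop}

\begin{proof}
Put $y_v=0$ before the start. Then \eqref{eq:balance} reads
\begin{equation}\label{eq:incr}
w_t-w_{t^-}=\sum_vP(t,v)(y_v-y_t).
\end{equation}
Let $\Lambda_v$ be the sum of the outputs of $v$ and of its repetitions in earlier cycles. The trapezoidal rule has summable errors $O(\tau^{\Re s-3})$ here, so
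\[
\Lambda_v=Y_v\big(\tau_v^s/s+\tau_v^{s-1}/2\big)+c_v+O(\tau_v^{\Re s-2})
\]
for a pattern $c$ that is continuous in $s$. Start with $z_i=(Lc)_i$; these values sum to zero. For $i=i(t)$, let $F_t$ consist of the last $|E_i|$ visits of $i$ up to and including $t$. Summing \eqref{eq:incr} gives
\[
w_t=(Lc)_i+\sum_{t'\in F_t}\sum_vP(t',v)(\Lambda_v-\Lambda_{t'}).
\]
For $\tau_v\ge\tau_t/2$, substitute
\[
\frac{\tau_v^s}{s}+\frac{\tau_v^{s-1}}2=\frac{\tau_t^s}{s}+\Big(\tau_v-\tau_t+\frac12\Big)\tau_t^{s-1}+O\big((1+|\tau_v-\tau_t|)^2\tau_t^{\Re s-2}\big).
\]
By Claim \ref{cl:mass}, making the same substitution for the remaining $v$ causes an exponentially small error. The terms in $c$ cancel, and we obtain \eqref{eq:power}. The coefficient of $\tau_t^{s-1}$ is periodic, linear in $Y$ and independent of $s$, and it defines $Z$. Comparing the coefficients of $\tau_t^{s-1}$ in \eqref{eq:incr} gives \eqref{eq:Z}.
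\end{proof}

By \eqref{eq:Z}, $Z\one_i$ is constant on the visits of $i$. For $k\neq i$, put
\[
p_{ik}=W_{ik}/d_i,\qquad V^{ik}=\one_k+p_{ik}\one_i.
\]
Then $(LV^{ik})_i=0$, and on the visits of $i$ we have
\begin{equation}\label{eq:ZV}
(ZV^{ik})_t-(ZV^{ik})_{t^-}=a_t^k-p_{ik}a_t .
\end{equation}
The next inequality is the source of the threshold.

\begin{prop}\label{prop:count}(Counting the copies)
Suppose $W$ is symmetric, and let $D_{ik}=\sum_{t\in E_i}(b_t^k-p_{ik}b_t)(ZV^{ik})_t$. Then, summing over ordered pairs,
\begin{equation}\label{eq:count}
\sum_{i\ne k,\ W_{ik}>0}\frac{D_{ik}}{W_{ik}}\le M-\frac r2 .
\end{equation}
\end{prop}

\begin{proof}
We follow one cycle. For $k\ne i$, let $A_i^k$ be the mass that $i$ has absorbed from $k$ so far in this cycle. Let $B_i^k$ be the mass that was on its way from $i$ to $k$ at the start, plus the mass emitted by $i$ since then that $k$ will absorb or has absorbed. Then
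\begin{equation}\label{eq:causal}
A_i^k\le B_k^i\quad\text{at all times.}
\end{equation}
Put $A_i=\sum_{k\ne i}A_i^k$ and $B_i=\sum_{k\ne i}B_i^k$. An argument $t$ denotes the value just after visit $t$, and an argument $0$ denotes the value at the start.

By \eqref{eq:ZV}, $(ZV^{ik})_t$ differs from $A_i^k(t)-p_{ik}A_i(t)$ by a constant. This constant does not affect $D_{ik}$, since $\sum_{t\in E_i}(b_t^k-p_{ik}b_t)=W_{ki}-W_{ik}=0$. Expand the products, using $p_{ik}/W_{ik}=1/d_i$ and $\sum_{k\neq i}p_{ik}=1$. The left side of \eqref{eq:count} becomes $\Sigma_1-\Sigma_2$, where
\[
\Sigma_1=\sum_{i\ne k,\ W_{ik}>0}\frac1{W_{ik}}\sum_{t\in E_i}b_t^kA_i^k(t),\qquad
\Sigma_2=\sum_i\frac1{d_i}\sum_{t\in E_i}b_tA_i(t).
\]

By \eqref{eq:causal}, $b_t^kA_i^k(t)$ is at most the increase of the product $B_i^kB_k^i$ at visit $t$. Over the cycle, this product increases by $W_{ik}\big(W_{ik}+B_i^k(0)+B_k^i(0)\big)$. Summing over unordered pairs gives
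\begin{equation}\label{eq:S1}
\Sigma_1\le\sum_i\big(d_i/2+B_i(0)\big).
\end{equation}

Let $S_i$ be the mass on its way from $i$ back to $i$, and put $m_i=B_i(0)+S_i(0)$. The copies carry total mass $M$, so $\sum_im_i=M$. A visit $t$ of $i$ changes $S_i$ by $a_t-b_t$, so $A_i=B_i+S_i-m_i$ throughout. Moreover, $S_i(t)\ge|J_t|-b_t$ and $b_t\le|J_t|$, which give $S_i(t)+b_t/2\ge1/2$. Hence
\[
A_i(t)\ge\big(B_i(t)-b_t/2\big)+1/2-m_i .
\]
The numbers $b_t(B_i(t)-b_t/2)$ are the increments of $B_i^2/2$, and $B_i$ increases by $d_i$ in the cycle. Therefore
\[
\Sigma_2\ge\sum_i\big(d_i/2+B_i(0)+1/2-m_i\big).
\]
Subtracting this from \eqref{eq:S1} proves \eqref{eq:count}.
\end{proof}

\section{Lower bounds}

In this section, Assumption \ref{ass:conn} holds and $2M<r$, unless we say otherwise. We write $\iota=\sqrt{-1}$ and $(a\,|\,b)=\sum_l\bar a_lb_l$. Complex spaces are regarded as real ones with $\langle a,b\rangle=\Re(a\,|\,b)$.

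For a pattern $Y$, let $\mathcal N_iY$ equal $Y_t-d_i^{-1}\sum_{v\in E_i}b_vY_v$ on the visits $t$ of $i$, and zero elsewhere. By \eqref{eq:Lsupp}, $(L\mathcal N_iY)_i=0$. Proposition \ref{prop:count} and \eqref{eq:Lsupp} leave two cases.
\begin{enumerate}
\item[(I)] $W$ is not symmetric.
\item[(II)] $W$ is symmetric, and there are $i\ne k$ such that $V:=V^{ik}$ and $\phi:=\mathcal N_iZV$ satisfy $(LV)_i=(L\phi)_i=0$ and $(L\phi)_k=-D_{ik}>0$.
\end{enumerate}

\subsection{Slow convergence for convex functions}

We first extract from either case a pattern whose drift is out of phase with its outputs, in the same direction for every function.

\begin{prop}\label{prop:pattern}(A rotating pattern)
There are a vector pattern $Y$, a real pattern $H$, and numbers $\gamma_i$ with $\Im\gamma_i=-1$, such that for all visits $t,v$ of the same function $i$:
\begin{enumerate}
\item[(a)] $(Y_t\,|\,(LY)_i)=\gamma_i$.
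\item[(b)] Either $(Y_t,H_t)=(Y_v,H_v)$, in which case we call $t$ and $v$ \emph{alike}, or
$\langle Y_t-Y_v,(ZY)_t\rangle>H_t-H_v$.
\item[(c)] If $\tau_t=\tau_v$, then $t$ and $v$ are alike.
\end{enumerate}
In case (I), all visits of the same function are alike.
\end{prop}

\begin{proof}
If $(Y_t\,|\,(LY)_{i(t)})$ depends only on $i(t)$, call the vector of its imaginary parts the \emph{signature} of $Y$. Signatures lie in $\R^r$. They add under stacking, and scale by $c^2$ when $Y$ is multiplied by a real $c$.

The patterns $\one_i\pm\iota\one_k$ have signatures $\pm(W_{ki}e_k-W_{ik}e_i)$. If $\xi\in\R^r$ is orthogonal to all of these, then $\xi_kW_{ki}=\xi_iW_{ik}$ for all $i\neq k$. Summing over $k$ gives $\sum_kW_{ki}(\xi_i-\xi_k)=0$. Multiplying by $\xi_i$ and summing over $i$ gives $\sum_{i,k}W_{ki}(\xi_i-\xi_k)^2=0$. So $\xi$ is constant by Claim \ref{cl:mass}.

In case (I), this forces $\xi=0$. In case (II), we also have the patterns $V\pm\iota\phi$, with signatures $\pm(L\phi)_ke_k$. In both cases the available signatures span $\R^r$ and come with both signs. A stack of their patterns, suitably scaled, thus has signature $(-1,\dots,-1)$. In case (I), we take $H=0$ and are done.

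In case (II), the stack is constant on the visits of each function other than $i$, and depends only on $\phi_t$ on the visits of $i$. Consider $Y'=V+\theta\phi$ with $\theta>0$, which has signature zero. On the visits of $i$, we have $ZY'=\phi+\theta Z\phi+\text{const}$. So for small $\theta$,
\[
\phi_v<\phi_t\quad\text{implies}\quad Y'_v<Y'_t\ \text{ and }\ (ZY')_v<(ZY')_t .
\]
Take a piecewise linear function $F$ with breakpoints at these values of $Y'$. Between consecutive breakpoints, choose its slope strictly above all values of $ZY'$ attached to the lower one, and strictly below all those attached to the upper one. Then
\[
(Y'_t-Y'_v)(ZY')_t>F(Y'_t)-F(Y'_v)\quad\text{whenever }\phi_t\ne\phi_v.
\]
Append $CY'$ to the stack. Put $H_t=C^2F(Y'_t)$ on the visits of $i$, and $H_t=0$ elsewhere. There are finitely many pairs modulo the period, so (b) holds for large $C$. Finally, \eqref{eq:ZV} shows that $\phi$ does not change while the clock of $i$ stands still, which gives (c).
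\end{proof}

\begin{prop}\label{prop:run}(A slowly decaying formal run)
There are $\alpha\in(0,\frac12)$, $q>0$, an integer $n_0$, and a formal run in a Hilbert space, with $x_0=0$ and beginning with cycle $n_0+1$, such that $\|y_t\|=O(\tau_t^{\alpha-1})$ and
\begin{align}
\langle y_t,w_t\rangle&\ge\tfrac q2\tau_t^{2\alpha-1}&&\text{for all }t,\label{eq:star}\\
\langle y_t-y_v,w_t\rangle&\ge0&&\text{whenever }i(t)=i(v).\label{eq:normal}
\end{align}
There is a second formal run with the same outputs and $x_0=0$, whose copies start at zero. It satisfies \eqref{eq:star}, and it satisfies \eqref{eq:normal} except for finitely many pairs, all with $\tau_t\ne\tau_v$.
\end{prop}

\begin{proof}
We choose, in this order, a large $K$, a small $\alpha$, a small $\delta$ and a large $n_0$. Throughout, $t$ and $v$ are visits of the same function $i$.

\textbf{Step 1: A scalar inequality.} Let $K\ge\max\{1,\Re\gamma_1,\dots,\Re\gamma_r\}$ and $\lambda=1/(8K)$. Let $d\nu=\lambda^{-1}\omega\,d\omega$ on $[0,\lambda]$. For $\alpha\ge0$, put $\beta=1-\alpha$ and
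\begin{gather*}
\rho_\alpha(\ell)=-\Re\int\frac{K-\iota}{\alpha+\iota\omega}e^{\iota\omega\ell}\,d\nu,\qquad
q=-\rho_\alpha'(0)/\beta,\qquad \kappa=\rho_\alpha(0)-q,\\
\Theta_\alpha(\ell)=qe^{-\beta\ell}+\kappa-\rho_\alpha(\ell).
\end{gather*}
Then $\Theta_\alpha(0)=\Theta_\alpha'(0)=0$. We claim that for all small $\alpha$, we have $q,\kappa>0$ and
\begin{equation}\label{eq:Theta}
\Theta_\alpha(\ell)\ge\min\{\ell^2,1\}/200\quad\text{for all }\ell\in\R .
\end{equation}

For $\alpha=0$, we have
\[
\rho_0(\ell)=\frac{\sin\lambda\ell-K(1-\cos\lambda\ell)}{\lambda\ell},\qquad q=\frac1{16},\qquad\kappa=\frac{15}{16},
\]
and $|\rho_0''|\le\sqrt{1+K^2}\,\lambda^2/3\le\lambda/16$. Hence
\[
16\,\Theta_0(\ell)\ge e^{-\ell}-1+\ell-\lambda\ell^2/2 .
\]
The right side is at least $\ell^2/6-\ell^2/16\ge\ell^2/12$ for $\ell\le2$. It is at least $e^{-\ell}-1+\ell/2\ge e^{-2}$ for $2\le\ell\le1/\lambda$. For $\ell\ge1/\lambda$, we have $\rho_0(\ell)\le\sin1$, so $16\,\Theta_0(\ell)>1$. Thus \eqref{eq:Theta} holds for $\alpha=0$ with $192$ in place of $200$.

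As $\alpha\to0$, dominated convergence shows that $\rho_\alpha$ and its first two derivatives converge uniformly on $\R$. So \eqref{eq:Theta} holds on $[-1,1]$ by Taylor's theorem, and on $[1,\infty)$ by uniform convergence. On $(-\infty,0]$, we have $\Theta_\alpha''\ge q\beta^2-\sup|\rho_\alpha''|>0$, so $\Theta_\alpha$ is decreasing there. This proves the claim.

\textbf{Step 2: The run.} Append to $Y$ the $r$ coordinates $\sqrt{(K-\Re\gamma_k)/d_k}\,\one_k$, and call the result $\hat Y$. Since $Z\one_i$ is constant on the visits of $i$, there are real numbers $\zeta_i$ such that
\[
(\hat Y_v\,|\,(L\hat Y)_i)=K-\iota,\qquad (\hat Y_v\,|\,(Z\hat Y)_t)=(Y_v\,|\,(ZY)_t)+\zeta_i .
\]
Put $\hat H_t=\frac\lambda2H_t+\frac\lambda4\zeta_i$ and $\eta_i=\sqrt{\kappa\alpha/d_i}$, where $\alpha>0$. In the direct sum of a vector-valued $L^2(\nu)$ and $\R^r$, prescribe the outputs
\[
y_t=\Big(\omega\mapsto\hat Y_t\tau_t^{\alpha-1+\iota\omega},\ \ \eta_i\big(\tau_t^{\alpha-1}+\kappa^{-1}\hat H_t\tau_t^{\alpha-2}\big)e_i\Big).
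\]
Proposition \ref{prop:power}, with $s=\alpha+\iota\omega$, $s=\alpha$ and $s=\alpha-1$, gives a formal run with these outputs. We discard its cycles up to $n_0$. The $L^2$ part of $w_t$ is given by \eqref{eq:power}, and its $e_i$ coordinate is
\[
\eta_i\big(-d_i\tau_t^\alpha/\alpha+g_i\tau_t^{\alpha-1}\big)+O(\tau_t^{\alpha-2}),
\]
where $g_i$ stays bounded as $\alpha\to0$. The other coordinates in $\R^r$ do not affect $\langle y_v,w_t\rangle$.

Put $\ell=\log(\tau_t/\tau_v)$ and
\[
\Gamma_{vt}=\frac{\langle y_t-y_v,w_t\rangle}{\tau_v^{\alpha-1}\tau_t^\alpha}.
\]
Knowing $w_t$ only up to $O(\tau_t^{\alpha-1})$ already gives
\begin{equation}\label{eq:coarse}
\frac{\langle y_v,w_t\rangle}{\tau_v^{\alpha-1}\tau_t^\alpha}=\rho_\alpha(\ell)-\kappa+O\Big(\frac1{n_0}\Big),\qquad
\Gamma_{vt}=\Theta_\alpha(\ell)+O\Big(\frac{1+e^{-\beta\ell}}{n_0}\Big).
\end{equation}
The next term in the first expansion is $\Phi_{vt}(\ell)/\tau_t$, where
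\[
\Phi_{vt}(\ell)=\Re\Big[\big((Y_v\,|\,(ZY)_t)+\zeta_i\big)\int e^{\iota\omega\ell}d\nu\Big]+\eta_i^2g_i-\hat H_ve^{\ell}.
\]
Let $\Omega_{vt}(\ell)=e^{-\beta\ell}\Phi_{tt}(0)-\Phi_{vt}(\ell)$. By periodicity, there are finitely many of these functions. For $|\ell|\le1$, we obtain
\begin{equation}\label{eq:fine}
\Gamma_{vt}=\Theta_\alpha(\ell)+\frac{\Omega_{vt}(\ell)}{\tau_t}+
\begin{cases}O(|\ell|\tau_t^{-2})&\text{if $t,v$ are alike,}\\ O(\tau_t^{-2})&\text{otherwise.}\end{cases}
\end{equation}
Indeed, two terms have been omitted. One pairs $y_t-y_v$ with the $O(\tau_t^{\alpha-2})$ remainder of $w_t$. The other is $(\hat H_t\tau_t^{\alpha-2}-\hat H_v\tau_v^{\alpha-2})\,O(\tau_t^{\alpha-1})$. Both are $O(\tau_t^{2\alpha-3})$, and both gain a factor $|\ell|$ if $t$ and $v$ are alike.

\textbf{Step 3: Choice of parameters.} Let $\vartheta$ be the least positive difference between two readings of the same clock. We have $\int d\nu=\lambda/2$ and $\int\omega\,d\nu=\lambda^2/3$. So, as $\alpha\to0$,
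\[
\Omega_{tt}'(0)\to-\frac\lambda2\Re(Y_t\,|\,(ZY)_t)+\frac{\lambda^2}3\Im(Y_t\,|\,(ZY)_t)+\lambda H_t .
\]
The number $\zeta_i$ has cancelled, so this limit is $O(1/K)$. Fix $K$, and then $\alpha\in(0,\frac12)$, so that Step 1 applies and $|\Omega_{tt}'(0)|<\vartheta/500$ for all $t$.

If $t$ and $v$ are not alike, Proposition \ref{prop:pattern}(b) gives
\[
\Omega_{vt}(0)=\frac\lambda2\big[\langle Y_t-Y_v,(ZY)_t\rangle-H_t+H_v\big]>0 .
\]
Fix $\delta\in(0,1)$ so that on $[-\delta,\delta]$ all these $\Omega_{vt}$ are positive, and $|\Omega_{tt}(\ell)|\le\vartheta|\ell|/500$.

\textbf{Step 4: The inequalities.} Let $n_0$ be large. Taking $v=t$ in \eqref{eq:coarse} gives \eqref{eq:star}. For \eqref{eq:normal}, there are three possibilities.

If $|\ell|\ge\delta$, we use \eqref{eq:coarse}. The ratio $\Theta_\alpha(\ell)/(1+e^{-\beta\ell})$ is bounded away from zero on this set, by \eqref{eq:Theta} and because it tends to $q$ as $\ell\to-\infty$. So $\Gamma_{vt}>0$.

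If $|\ell|<\delta$ and $t,v$ are not alike, then $\Gamma_{vt}>0$ by \eqref{eq:fine} and the choice of $\delta$.

Suppose $|\ell|<\delta$ and $t,v$ are alike, so that $\Omega_{vt}=\Omega_{tt}$. If $\ell=0$, then $y_t=y_v$. Otherwise $\vartheta\le|\tau_t-\tau_v|\le2\tau_t|\ell|$, and
\[
\Gamma_{vt}\overset{\eqref{eq:Theta},\eqref{eq:fine}}{\ge}\frac{|\ell|}{\tau_t}\Big(\frac\vartheta{400}-\frac\vartheta{500}-O(\tau_t^{-1})\Big)>0 .
\]

\textbf{Step 5: The second run.} By Claim \ref{cl:mass}, the copies $u_j$ after cycle $n_0$ are $O(n_0^{\alpha-1})$. Let $\pi_{ij}$ be the fraction of the mass then on copy $j$ that $i$ will absorb. Add $\sum_j\pi_{ij}u_j$ to each $z_i$, and set the copies to zero. This preserves the constraint in \eqref{eq:D}, and it changes $w_t$ by $O(n_0^{\alpha-1}\varrho^{\tau_t-n_0})$.

This change is $O(\tau_t^{\alpha-1})$ uniformly in $n_0$, so \eqref{eq:coarse} still holds. For large $n_0$, we again get \eqref{eq:star}, and \eqref{eq:normal} for $|\ell|\ge\delta$. Once $n_0$ is fixed, the change is also $O(\tau_t^{\alpha-2})$, so \eqref{eq:fine} holds with larger constants. Thus \eqref{eq:normal} can fail only when $|\ell|<\delta$ and $\tau_t$ is bounded, which leaves finitely many pairs. It cannot fail when $\tau_t=\tau_v$, by Proposition \ref{prop:pattern}(c).
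\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:slow}(Slow convergence for $2M<r$)
Suppose $2M<r$, and fix any schedule satisfying Assumption \ref{ass:conn}. There are $\alpha\in(0,\frac12)$ and $c>0$, depending only on the schedule, with the following property. For each $N\ge1$, there are an instance of $(P)$ of dimension $O(N)$, a multiplier $z^*$ and a start with $\|z^0-z^*\|\le1$, for which Algorithm \ref{alg:main} gives
\[
\gap(z^N,u^N)\ge cN^{2\alpha-1},\qquad \|z^N-z^*\|\ge cN^\alpha,\qquad \|x-x^*\|\ge cN^{\alpha-1/2}.
\]
Here $x$ is any convex combination of the values taken by the copies in the first $N$ cycles. One can require either of the following:
\begin{enumerate}
\item[(i)] The $h_i$ are indicator functions of polytopes.
\item[(ii)] The $h_i$ are real-valued and piecewise linear, and the start is the standard one.
\end{enumerate}
\end{thm}

\begin{proof}
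It suffices to bound $\|z^0-z^*\|$ independently of $N$, since we can scale all vectors by a constant and all function values by its square.

\textbf{Proof of (i):} Take the first $N$ cycles of the first run in Proposition \ref{prop:run}, and restrict to the real span of its starting state and outputs. Let
\[
\sigma=\big(\tfrac q2(n_0+N)^{2\alpha-1}\big)^{1/2}.
\]
Append one coordinate in which all copies and outputs equal $\sigma$, and all $z_i$ equal $-M\sigma/r$. The result is still a formal run with $x_0=0$, and \eqref{eq:normal} is unchanged. Since $M<r$, \eqref{eq:star} shows that the extended vectors satisfy $\langle y_t,w_t\rangle\ge0$.

Let $C_i$ be the convex hull of $0$ and the outputs of $i$, and let $h_i$ be its indicator function. Our inequalities say that $w_t$ is normal to $C_{i(t)}$ at $y_t$. So the formal run is the run of Algorithm \ref{alg:main}. We have $x^*=0$, the vector $z^*=0$ is a multiplier, and $\|z^0\|$ is bounded independently of $N$. The last coordinate gives $\|x-x^*\|\ge\sigma$, and then \eqref{eq:gap} bounds the gap. Finally, \eqref{eq:star} and $\|y_t\|=O(\tau_t^{\alpha-1})$ give $\|w_t\|\ge c\tau_t^\alpha$ in the original coordinates.

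\textbf{Proof of (ii):} Treat the second run of Proposition \ref{prop:run} in the same way. We repair its exceptional pairs with $r$ more coordinates.

For each $i$, run Algorithm \ref{alg:main} on $\R$ from the standard start, with $x_0=1$. Let the $i$th function be $x^2/(2\epsilon)$, and let all others be the indicator of $\{1\}$. This auxiliary problem has a multiplier. As $\epsilon\to0$, any finite part of its run tends to the formal run with outputs $0$ at $i$ and $1$ elsewhere. In that run, $w_t-w_{t^-}\ge a_t$ at the visits of $i$. Exceptional pairs have $\tau_t\ne\tau_v$, so for small $\epsilon$ those of function $i$ have distinct auxiliary outputs $\epsilon w_t\ne\epsilon w_v$. Their auxiliary subgradient inequalities are therefore strict.

Scale these $r$ runs by a large constant, independent of $N$, and append them. Let $f_t$ be the sum of the scaled auxiliary function values at visit $t$. Define $x^*$ and $z^*$ to be zero in the old coordinates, and to be the auxiliary solutions and multipliers in the new ones. For each $i$, add to the triples $(y_t,w_t,f_t)$ of its visits one more triple, formed from $x^*$, $z_i^*$ and the corresponding auxiliary value. Any two triples of $i$ now satisfy
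\[
f_v\ge f_t+\langle w_t,y_v-y_t\rangle .
\]
Hence $h_i(x)=\max_t\{f_t+\langle w_t,x-y_t\rangle\}$ satisfies $w_t\in\partial h_i(y_t)$ for each triple. So we have a run of Algorithm \ref{alg:main} with a multiplier, and the three bounds follow as before.

All copies start at the same point. Replace $h_i$ by $h_i-\langle z_i^0,\cdot\rangle$, and $x_0$ by that point. This translates $z$ and $z^*$ by $-z^0$, leaves the copies and $x^*$ unchanged, and makes the start standard.
\end{proof}

\begin{rem}(The exponents in Proposition \ref{prop:upper} are optimal)
Take any $M$, any $r\ge2$ and any schedule. In $\R^r$, start with zero copies and $z_i=e_i-\frac1r\sum_ke_k$, and let every output of $i$ be $\epsilon e_i$. If $\epsilon$ is a small multiple of $1/N$, then $\langle y_t,w_t\rangle\ge\epsilon/4$ for $N$ cycles, and \eqref{eq:normal} is trivial. The proof of (i), with $\sigma^2=r\epsilon/(4M)$, gives a primal error of order $N^{-1/2}$ and a gap of order at least $1/N$.
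\end{rem}

\subsection{Divergence for monotone operators}

\begin{thm}\label{thm:mono}(Divergence for $2M<r$)
Suppose $2M<r$, and fix any schedule satisfying Assumption \ref{ass:conn}. There are maximal monotone linear relations $\mathcal A_1,\dots,\mathcal A_r$ on a Euclidean space with the following property. For $x_0=0$, where $x^*=0$ and $z^*=0$ is a multiplier, there is a start from which the output of some visit grows geometrically from cycle to cycle.
\end{thm}

\begin{proof}
We take $\mathcal A_i=Q_i^{-1}$ for monotone complex matrices $Q_i$, so that a visit enforces $y=Q_iw$. Let $Q_i$ depend affinely on a parameter $\epsilon$, and let $T(\epsilon)$ be the linear map on all states $(z,u)$ given by one cycle.

It suffices to find an eigenvalue of $T(\epsilon)$ of modulus greater than one. Indeed, $\sum_iz_i+\sum_ju_j$ is conserved, so it vanishes on an eigenvector, which is then a valid start. Some output of this run is nonzero, because runs with zero outputs are bounded by Claim \ref{cl:mass}.

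We use the following fact \cite[Chapter II, \S2.3]{Kat76}. Suppose $T$ is analytic, and $1$ is a semisimple eigenvalue of $T(0)$ with eigenprojection $\Pi$. If $\mu$ is an eigenvalue of the \emph{reduced map} $\Pi T'(0)$ on the range of $\Pi$, then $T(\epsilon)$ has an eigenvalue $1+\mu\epsilon+o(\epsilon)$.

To compute the reduced map, let $(U,0)$ be a state with $Q_i(0)U_i=0$ for all $i$. Differentiating the steps shows that the solutions of $\xi_{n+1}=T(0)\xi_n+T'(0)(U,0)$ are the formal runs with
\begin{equation}\label{eq:lin}
y_t=Q_i(0)w_t+Q_i'(0)U_i,\qquad i=i(t).
\end{equation}
By \eqref{eq:Z}, a pattern $Y$ is the output of a formal run with periodic copies and $w_t=-(LY)_i\tau_t+(ZY)_t+c_i$, for any constants $c_i$. If this run satisfies \eqref{eq:lin}, then its increment $\xi_{n+1}-\xi_n=(-LY,0)$ is fixed by $T(0)$. Applying $\Pi$ shows that the reduced map sends $U$ to $-LY$.

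If all $Q_i(0)$ vanish, the copies decay geometrically. So $1$ is semisimple with eigenspace $\{u=0\}$, and we can take $Y_t=Q'_{i(t)}(0)U_{i(t)}$.

\textbf{Case (I):} The pattern of Proposition \ref{prop:pattern} has a single value $Y_i$ on the visits of $i$. Let $\mu=\mu_0+\iota$ and $U=-LY/\mu$. For small $\mu_0>0$, each $(Y_i\,|\,U_i)=-\gamma_i/\mu$ has positive real part. Hence
\[
Q_i(\epsilon)=\epsilon\,\frac{Y_i\,(Y_i\,|\,\cdot)}{(Y_i\,|\,U_i)}
\]
is monotone for $\epsilon>0$. The reduced map sends $U$ to $\mu U$, and $|1+\mu\epsilon+o(\epsilon)|>1$ for small $\epsilon>0$.

\textbf{Case (II):} On $\C$, let $Q_i=\iota\theta$ and $Q_k=\iota\epsilon$ with $\theta,\epsilon$ real, and let the other matrices vanish. All of them are monotone.

First let $\epsilon=0$. At $\theta=0$, the eigenvalue $1$ has multiplicity $r$. The fact above, applied in the parameter $\theta$, gives an eigenvalue $1-\iota\theta d_i+o(\theta)$. So for small $\theta\ne0$, the eigenvalue $1$ has algebraic multiplicity at most $r-1$. The space $\{u=0,\ z_i=0\}$ is fixed, so $1$ is semisimple with this eigenspace.

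For small $\theta$, the equation $\psi=\iota\theta\,\mathcal N_iZ(V+\psi)$ has a solution $\psi=\iota\theta\phi+O(\theta^2)$. The pattern $Y=V+\psi$ has $(LY)_i=0$, and on the visits of $i$ it equals $\iota\theta\,((ZY)_t+\text{const})$. It is $1$ on the visits of $k$ and $0$ on the remaining visits. Thus $\iota U_kY$ satisfies \eqref{eq:lin}, and the reduced map in $\epsilon$ is $U\mapsto-\iota U_kLY$. Its eigenvalue $\mu=-\iota(LY)_k$ has
\[
\Re\mu=\theta(L\phi)_k+O(\theta^2)\ne0 .
\]
A small $\epsilon$ with the sign of $\Re\mu$ completes the proof.
\end{proof}

\subsection{Examples and scope}

Dykstra's algorithm has $M=1$, and $W$ is the matrix of a cyclic permutation. It falls under case (I) for $r\ge3$.

The symmetric sweep $1,2,3,2$ with $M=1$ shows why case (II) is needed. Here $W$ is symmetric, with $W_{12}=W_{23}=1$. One finds $D_{21}=D_{23}=-\frac14$ and $D_{12}=D_{32}=0$, so \eqref{eq:count} holds with equality. Equality also holds for Algorithm \ref{alg:two} with $r=2M$, where every $D_{ik}$ vanishes.

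Theorem \ref{thm:slow} concerns uniform rates, and is consistent with convergence on each fixed instance as in \cite{Pan17b}. Its exponent $\alpha$ depends on the schedule, and we have not tried to optimize it. Random or aperiodic schedules, copies of unequal weight, and subproblems involving several $h_i$ are not covered by our theorems.

\end{document}
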